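# Phase transitions in probabilistic logic, without and with independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probabilistic satisfiability for $m$ random clauses of length $k$ in $n$ propositions, where each clause carries a uniformly random lower bound on its probability. For every $k\ge 2$ we prove that the ratio $m/n$ has a sharp threshold, possibly dependent on $n$. With high probability, the assessments are unsatisfiable above the threshold; below it they are satisfiable, and all inferences about a fixed set of propositions are vacuous. The threshold is asymptotic to $4^{k+1}\ln 2$ as $k$ grows. We then impose the Markov condition of a directed acyclic graph of fixed treewidth, chosen before the assessments. As $k$ grows, such a graph accommodates at most $(1+o(1))\,2^{k-1}\ln k$ random assessments per free parameter, and at every treewidth there are graphs that attain this bound.

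*Keywords:* Probabilistic logic; Phase transitions; Inferential vacuity; Graph-theoretic models; Second moment method

## 1. Introduction

This paper is about typical instances of probabilistic satisfiability, the problem of deciding whether some distribution meets given bounds on the probabilities of formulas [13,17]. Typical instances of ordinary satisfiability are well understood: random formulas pass abruptly from satisfiable to unsatisfiable at about $2^k\ln 2$ clauses per proposition [2,3,4,11]. For the probabilistic problem there are experiments [7–10], but we know of no proof that a transition takes place.

Our starting point is the work of Cozman, de Campos and Ferreira da Rocha [7]. They experimented with random clauses carrying random probabilities, and left the existence of phase transitions open. They also warned that probabilistic logic tends to produce vacuous inferences, and proposed independence relations, organized in *PPL networks*, as a remedy. We show that in their random model these subjects are closely connected.

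Without independence there is a sharp transition for every $k\ge2$, and instances go directly from vacuous to unsatisfiable. For large $k$ the transition lies near $4^{k+1}\ln 2$ assessments per proposition. Independence moves it to a much smaller scale. For fixed $w$ and large $k$, the best graphs of treewidth $w$ that can be prescribed in advance accommodate about $2^{w+k-1}\ln k$ assessments per proposition.

Section 2 describes the random model and earlier work. Section 3 treats assessments without independence, and Section 4 treats PPL networks. Every proof is deferred to Appendix A.

## 2. Random assessments and inferential vacuity

### 2.1. The random model

Take propositions $X_1,\dots,X_n$. The letter $P$ denotes a distribution over truth assignments, while $\Pr$ and $E$ refer to the random choice of an instance. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$ with $k$ fixed. Throughout, $k\geq 2$, $p=2^{-k}$, and $x_+=\max(x,0)$.

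**Definition 1.** The instance $\mathcal A_k(n,m)$ consists of $m$ independent assessments
$$P(C_i)\ \ge\ 1-V_i,\qquad i=1,\dots,m. \tag{1}$$
The clause $C_i$ has $k$ distinct propositions, chosen uniformly and given independent fair signs. The *tolerance* $V_i$ is independent of $C_i$ and is distributed as a fixed random variable $V$ with values in $(0,1]$. The *uniform model* is the case where $V$ is uniform.

The uniform model is the generator of [7, Section 2.1], with the random probabilities drawn uniformly and read as lower bounds, the form in which that paper defines assessments.

A *model* is a distribution $P$ with $P(\neg C_i)\le V_i$ for all $i$. For $\lambda>1$, a *$\lambda$-model* is only required to have $P(\neg C_i)\le\lambda V_i$.

**Definition 2.** An instance is *$u$-vacuous* if every distribution of $X_1,\dots,X_u$ is the marginal of some model.

A $u$-vacuous instance is satisfiable. It yields the inference $P(\phi)\in[0,1]$ for every formula $\phi$ in $X_1,\dots,X_u$ other than tautologies and contradictions.

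### 2.2. Point-valued assessments

One could also read the random probabilities as exact values. Satisfiability is then decided by pairs of clauses, and is lost long before $m$ is linear in $n$.

**Proposition 3.** *Replace the inequalities (1) by equalities in the uniform model. If $m/\sqrt n\to c\in(0,\infty)$, the probability of satisfiability tends to $\exp(-k^2c^2/8)$.*

From now on we use inequalities.

### 2.3. Brief comments on related work

Finger and De Bona [9,10] observed phase transitions experimentally for a normal form of probabilistic satisfiability, and Cozman and di Ianni [8] reported further evidence. For ordinary $k$-SAT, Friedgut [11] proved that there is a sharp threshold sequence, and Achlioptas and Peres [2] found its asymptotic value. Carenini [4] proved that the sequence converges, and the limit has since been determined [3,18]. The proofs in [3,18] pass from $o(n)$ violated clauses to exact satisfiability at a smaller ratio. Lemma 6 plays that role here, with a different proof based on linear programming duality.

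The closest rigorous result is due to Achlioptas, Naor and Peres [1]. They located, asymptotically in $k$, the ratio up to which one truth assignment satisfies a given fraction of the clauses. That is a single constraint on an average, whereas a model must meet a separate constraint for each clause.

We borrow several techniques. Balanced weights in second moment calculations come from [2], their truncation from [1], and their combination with concentration from [12]. The step from vanishing overlaps to marginals is the usual cavity argument [6], and our expansion estimates follow [5]. Section 4 uses bracketing at two scales, as in empirical process theory [20], and Warren's count of sign patterns [21].

## 3. The phase transition without independence

The analysis goes through a measure of how far an instance is from having a model.

**Definition 4.** The *defect* of an instance is $D=\min_P\sum_i\bigl(P(\neg C_i)-V_i\bigr)_+$.

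The defect is concentrated around its mean, but a small defect does not by itself give a model. The next two lemmas bridge this gap. In both, $k$, $u$, $R$ and the law of $V$ are fixed, and $m\le Rn$.

**Lemma 5.** *There is $\delta>0$ such that whp every collection of at most $\delta n$ of the assessments is $u$-vacuous.*

**Lemma 6.** *Suppose $D/n\to0$ in probability, and fix $\lambda>1$. Then whp every distribution of $X_1,\dots,X_u$ is the marginal of a $\lambda$-model.*

Let $\mathrm{KL}(v\|p)=v\ln\frac vp+(1-v)\ln\frac{1-v}{1-p}$, and put
$$\mathcal I=E\,\mathrm{KL}(\min(V,p)\,\|\,p),\qquad \Gamma=p\,E\,(1-V/p)_+^2,\qquad b=1-(k+1)p .$$
We assume $\mathcal I>0$, since otherwise the uniform distribution is almost surely a model. Consider the following condition on a ratio $r$, where $k_0$ is a large absolute constant:
$$r<\frac{b}{2\Gamma},\qquad\text{or}\qquad k\ge k_0\ \text{ and }\ r<\frac{\ln2-4(\ln k)/k}{\mathcal I}. \tag{2}$$

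**Lemma 7.** *If $r$ satisfies (2) and $m\le rn$, then $D/n\to0$ in probability.*

These lemmas locate the transition, asymptotically in $k$, for every law of the tolerances.

**Theorem 8.** *Fix $k\ge2$, $u$, $r$, and a law for $V$ on $(0,1]$.*

*(a) If $r>(\ln2)/\mathcal I$ and $m\ge rn$, then whp $\mathcal A_k(n,m)$ is unsatisfiable.*

*(b) If $r$ satisfies (2) and $m\le rn$, then whp $\mathcal A_k(n,m)$ is $u$-vacuous.*

In the uniform model the transition is sharp for each $k$. This is our first main result.

**Theorem 9.** *Consider the uniform model. For every $k\ge2$ there is a sequence $r_k(n)$ such that, for all fixed $\varepsilon>0$ and $u$:*

*(a) if $m\ge(1+\varepsilon)\,r_k(n)\,n$, then whp $\mathcal A_k(n,m)$ is unsatisfiable;*

*(b) if $m\le(1-\varepsilon)\,r_k(n)\,n$, then whp $\mathcal A_k(n,m)$ is $u$-vacuous.*

*Every limit point $r$ of the sequence satisfies*
$$\tfrac32\,2^k(2^k-k-1)\ \le\ r\ \le\ \frac{2\ln2}{-\ln(1-2^{-k})-2^{-k}},\qquad r=\Bigl(1-O\bigl(\tfrac{\ln k}{k}\bigr)\Bigr)4^{k+1}\ln2 .$$

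The constant has a simple reading. Fair coins satisfy every assessment with $V_i\ge 2^{-k}$. The others make up a fraction $2^{-k}$ of the instance, and each costs on average about $2^{-k}/4$ of the available $n\ln2$ units of entropy.

**Example 10.** In the uniform model the limit points lie in $[6,37]$ for $k=2$, and in $[48,163]$ for $k=3$. The thresholds of ordinary satisfiability are $1$ and about $4.267$ [3].

Now take a constant tolerance $V=t2^{-k}$ with $0<t<1$. Both bounds in Theorem 8 are asymptotic to $2^k\ln2/(1-t+t\ln t)$, the value found in [1]. To leading order, satisfying each clause with probability $1-t2^{-k}$ is thus possible for as long as satisfying that fraction of the clauses is.

## 4. Moving to independence: PPL networks

A PPL network [7] joins assessments to a directed acyclic graph $\mathcal G$ on the propositions. It is satisfiable if some model is *Markov* to $\mathcal G$, that is, factorizes as $\prod_v P(X_v\mid \mathrm{pa}(X_v))$. Such a distribution has
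$$N(\mathcal G)=\sum_v2^{|\mathrm{pa}(X_v)|}$$
free parameters.

By the *treewidth* of $\mathcal G$ we mean that of its moral graph. The clauses play no part in it, unlike in the auxiliary network of [7]. Treewidth at most $w$ implies $n\le N(\mathcal G)\le2^wn$. This section uses the uniform model, and constants in $O(\cdot)$ may depend on $w$.

**Definition 11.** In the *hub graph* $\mathcal H_{n,w}$, the *hubs* $X_1,\dots,X_w$ have no parents, and every other proposition has exactly the hubs as its parents.

The hub graph has treewidth $w$ and $2^wn-O(1)$ parameters. For $w=0$ it states that all propositions are independent.

The first lemma replaces the Markov distributions by a finite family. Expectations in it are over a random clause.

**Lemma 12.** *Fix $w$, let $k$ be large, and let $n$ be large in terms of $k$. For each $\mathcal G$ of treewidth at most $w$ there is a family of pairs $(Q^-,\widetilde Q)$ of functions from clauses to $[0,1]$ with these properties.*

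*(i) For each $P$ that is Markov to $\mathcal G$, some pair has $Q^-(C)\le P(\neg C)$ for all $C$.*

*(ii) Each pair has $EQ^-\ge(1-4/k)p$, $\ (1-4/k)p\le E\widetilde Q\le p$, and $E(\widetilde Q-Q^-)_+\le2p/\ln k$.*

*(iii) There are at most $\exp\bigl(\tfrac12N(\mathcal G)\ln k+O(n\ln\ln k)\bigr)$ functions $\widetilde Q$. The functions $Q^-$ come from a list of size $\exp(O(n\ln k))$ that does not depend on $\mathcal G$.*

The second lemma produces approximate models.

**Lemma 13.** *Fix $w$ and $\varepsilon\in(0,1)$, and let $k$ be large. Put $\tau=1/\ln k$, $r=(1-\varepsilon)2^{w+k-1}\ln k$ and $m=\lfloor rn\rfloor$. Whp there are $2^w$ product distributions, with all marginals in $[\tau,1-\tau]$, whose average satisfies all but $o(n)$ of the assessments with $V_i\ge(2\tau)^{k/4}$.*

Our second main result follows.

**Theorem 14.** *For every $w\ge0$ there is a constant $c_w$ such that, for every $\varepsilon\in(0,1)$ and every $k$ large enough in terms of $w$ and $\varepsilon$, the following hold in the uniform model.*

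*(a) Let $\mathcal G_n$ be graphs of treewidth at most $w$, chosen before the assessments. If $m\ge(1+\varepsilon)N(\mathcal G_n)\,2^{k-1}\ln k$, then whp no model is Markov to $\mathcal G_n$.*

*(b) If $m\le(1-\varepsilon)N(\mathcal H_{n,w})\,2^{k-1}\ln k$, then whp some model is Markov to $\mathcal H_{n,w}$.*

*(c) If $m\ge c_w\,n\,2^k\ln k$, then whp no model is Markov to any graph of treewidth at most $w$, even one chosen after the assessments.*

A product distribution is Markov to every graph. So, for large $k$, prescribed graphs of treewidth $w$ accommodate between about $2^{k-1}\ln k$ and $2^{w+k-1}\ln k$ assessments per proposition, and each unit of treewidth doubles the best value. The factor $\frac12\ln k$ is the familiar cost of describing one parameter to precision $k^{-1/2}$ [19], with the clause length in the role of the sample size.

Theorems 9 and 14 also exhibit a wide range of ratios, from $c_w2^k\ln k$ to about $4^{k+1}\ln2$, where the assessments are vacuous and yet no Bayesian network of treewidth $w$ on the propositions satisfies them.

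## 5. Conclusion

Random probabilistic satisfiability with uniform lower bounds has a sharp phase transition, and inferences about a fixed set of propositions stay vacuous up to it. For large $k$ we have located the transition without independence, under complete independence, and for the best prescribed graphs of each fixed treewidth.

Several questions remain. We have not proved that $r_k(n)$ converges, nor that the transition with independence is sharp for each fixed $k$. Our tolerances are positive, so instances that also contain hard logical constraints are not covered. Finally, the theorems concern satisfiability, and do not explain the running times observed in [7].

## Appendix A. Proofs

We use three facts repeatedly.

**(F1) Concentration.** Let $m=O(n)$. A function of the instance that changes by $O(1)$ when one assessment is replaced lies within $n^{2/3}/2$ of its mean, except with probability $\exp(-\Omega(n^{1/3}))$ [16]. Hence a bound on it that holds with probability $n^{-O(1)}$ holds whp once loosened by $n^{2/3}$. The defect is such a function.

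**(F2) Independent literals.** Suppose all $km$ literals are drawn independently, with $m=O(n)$. The probability that no clause repeats a proposition is bounded away from zero. So whp statements about this variant carry over to Definition 1.

**(F3) Scaling.** In the uniform model, let $m'\to\infty$ and $m\le m'/\lambda^2$, with $\lambda>1$ fixed. Whp at least $m$ tolerances of $\mathcal A_k(n,m')$ are at most $1/\lambda$. The first $m$ such assessments, with tolerances multiplied by $\lambda$, are distributed as $\mathcal A_k(n,m)$. Every $\lambda$-model of the larger instance is a model of the smaller one.

**Proof of Proposition 3.** The expected number of pairs of clauses sharing two propositions is $O(m^2/n^2)$, and that of connected triples is $O(m^3/n^2)$. So whp the instance splits into single clauses and pairs that share one proposition.

A single clause can be given any probability. If the shared proposition of a pair has the same sign in both clauses, make that literal false and use the other literals independently. If the signs differ, the two clauses cannot fail together, and the pair is satisfiable exactly when $V_i+V_j\le1$.

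A given pair is therefore an obstruction with probability $(1+o(1))k^2/(4n)$. The $j$th factorial moment of the number of obstructions tends to $(k^2c^2/8)^j$, since tuples of overlapping pairs contribute $o(1)$. This number is thus asymptotically Poisson with mean $k^2c^2/8$. □

**Proof of Lemma 5.** Let $U=\{X_1,\dots,X_u\}$. For a set $T$ of assessments, let $v(T)$ count the propositions outside $U$ that occur in $T$. We first show that, for a suitable $\delta\le1/2$, whp
$$v(T)\ge\sum_{i\in T}(1-V_i)\qquad\text{whenever }|T|\le\delta n. \tag{3}$$

Suppose (3) fails with $|T|=t$ and $v(T)=v$. Then $\sum_TV_i<t-v$, and in particular $v<t$. Put $x=t/n$ and $\varphi=E\,\delta^{V/2}$.

- There are at most $(eR/x)^t$ choices of $T$, and at most $n^v/v!\le e^tx^{-v}$ choices of the $v$ propositions.
- The clauses lie within these propositions and $U$ with probability at most $((t+u)/n)^{2t}\le e^{2u}x^{2t}$.
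- By Markov's inequality applied to $x^{\sum_T V_i/2}$, we have $\Pr(\sum_TV_i<t-v)\le\varphi^tx^{-(t-v)/2}$.

The product of these bounds is $e^{2u}(e^2R\varphi)^tx^{(t-v)/2}$. As $V>0$, we can choose $\delta$ with $e^2R\varphi\le1/2$. The sum over $v<t$ and over $t$ is then at most $e^{2u}\sum_t t\,2^{-t}\sqrt{t/n}=o(1)$. This proves (3).

Now take $|T|\le\delta n$. Since (3) holds for all subsets of $T$, the max-flow min-cut theorem gives a fractional matching of clauses to their propositions outside $U$ that covers clause $i$ to the extent $1-V_i$. The bipartite matching polytope is integral, so some random matching covers clause $i$ with probability $1-V_i$. Let each matched proposition satisfy its clause. This gives a model of $T$, however $U$ is distributed. □

**Proof of Lemma 6.** By convexity it suffices to treat each truth assignment $\xi$ to $U=\{X_1,\dots,X_u\}$. By the minimax theorem it then suffices to show that whp the following holds. For all weights $y_i\ge0$ with $\sum_iy_iV_i=1$, there is a $P$ with $P(\xi)=1$ and
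$$\sum_iy_iP(\neg C_i)\le\lambda. \tag{4}$$

*Step 1: properties of the instance.* Choose $\eta>0$ with $Rk^2\Pr(V<\eta)\le1/2$, and call a clause *stiff* if $V_i<\eta$. Join two propositions when they occur in a common stiff clause, and consider the components of this graph.

The expected number of paths through $j$ distinct stiff clauses that start at a given proposition is at most $2^{-j}$. So the sum of the squared component sizes has mean at most $2n$. The sum of the squared numbers of occurrences of the propositions in the whole instance also has mean $O(n)$.

Fix $\gamma>0$. There is a constant $A$ such that both sums are at most $An$ with probability at least $1-\gamma$. Assume this event. By Cauchy–Schwarz, for any set of $s$ propositions, the components that meet it have total size at most $\sqrt{Ans}$, and at most $\sqrt{Ans}$ clauses meet it.

*Step 2: few clauses are heavy.* For a constant $K\ge1$, call a clause *$K$-heavy* if $y_i>K/n$. At most $nK^{-1/2}$ heavy clauses have $V_i\ge K^{-1/2}$. So whp, for all weights at once, there are at most $\alpha(K)n$ heavy clauses, where
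$$\alpha(K)=R\Pr(V<K^{-1/2})+2K^{-1/2}.$$
Let $W(K)$ be the union of the components that meet $U$ or a $K$-heavy clause. By Step 1, for large $n$ at most $\beta(K)n$ clauses meet $W(K)$, where $\beta(K)=\bigl(A\sqrt{2Ak\alpha(K)}\bigr)^{1/2}$. Note that $\beta(K)\to0$ as $K\to\infty$.

*Step 3: a scale that carries little weight.* Choose $\varepsilon>0$ with $\varepsilon(2+1/\eta)\le\lambda-1$, and put $J=\lceil1/\varepsilon\rceil$. With $\delta$ from Lemma 5, choose constants $1=K_0<K_1<\dots<K_J$ such that
$$\beta(K_j)\le\min(\delta,\ \varepsilon/K_{j-1})\qquad(1\le j\le J).$$
Whp Step 2 applies to all of them, Lemma 5 applies, and $K_JD\le\varepsilon n$.

Given the weights, there is a $j\geq1$ such that the clauses with $K_{j-1}<ny_i\le K_j$ have $\sum y_iV_i\le\varepsilon$. Put $W=W(K_j)$, and let $T$ be the set of clauses that lie entirely within $W$. Then $|T|\le\delta n$. Moreover, $T$ contains every $K_j$-heavy clause and every stiff clause that meets $W$.

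*Step 4: the distribution.* Draw the propositions in $W$ from a model of $T$ that gives $\xi$ probability one. Draw the others from a distribution that attains the defect.

Clauses disjoint from $W$ have weight at most $K_j/n$. Together with $T$, they contribute at most $1+K_jD/n\le1+\varepsilon$ to (4). Each remaining clause meets $W$ and is neither $K_j$-heavy nor stiff. Those with $y_i\le K_{j-1}/n$ have total weight at most $\beta(K_j)K_{j-1}\le\varepsilon$. The others have total weight at most $\varepsilon/\eta$, by the choice of $j$.

This proves (4) with probability at least $1-\gamma-o(1)$, and $\gamma$ is arbitrary. □

**Proof of Lemma 7.** We may take $m=\lfloor rn\rfloor$ and, by (F2), independent literals.

*Step 1: weights.* Fix a small $t_0>0$. For a clause with tolerance $V$, put $t=\max(t_0,\min(1,V/p))$. Given a truth assignment, let $z_j=1$ if the $j$th literal is false and $z_j=-1$ otherwise, and write $z_S=\prod_{j\in S}z_j$. The clause fails exactly when $z=\mathbf 1$, an event with indicator $p\sum_Sz_S$. Define
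$$\psi(z)=1-\frac{(1-t)p}{b}\sum_{|S|\ge2}z_S .$$
Then $\psi$ has mean one under uniform $z$, and $\psi(\mathbf 1)=t$. For $z\ne\mathbf 1$,
$$\psi(z)=1+\frac{(1-t)p}{b}\Bigl(1+\sum_jz_j\Bigr).$$
Since $(k-1)p\le b$, we always have $t_0\le\psi\le2$.

Let $h(x)=1-x+x\ln x$. We have $h(x)\le(1-x)^2$ for $x\ge0$. On $[0,1]$ the function $h$ decreases, $h(x)\ge(1-x)^2/2$, and $\mathrm{KL}(px\|p)\ge ph(x)$. It follows that $\Gamma\le2\mathcal I$ and
$$E\,\psi\ln\psi=E\,h(\psi)\le\kappa:=\mathcal I+(k+1)p\Gamma/b^2 .$$

Two truth assignments have *overlap* $\rho$ if they agree on a fraction $(1+\rho)/2$ of the propositions. For such a pair and a random assessment,
$$E\,\psi(z)\psi(z')\le1+f(\rho),\qquad f(\rho)=\frac{\Gamma p\,\chi(\rho)}{b^2},\qquad \chi(\rho)=(1+\rho)^k-1-k\rho\ \ge0 .$$
The fraction of pairs with overlap $\rho$ is at most $e^{-nJ(\rho)}$, where $J(\rho)=\mathrm{KL}\bigl(\frac{1+\rho}2\big\|\frac12\bigr)\ge\rho^2/2$.

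*Step 2: an inequality.* We claim that there is $\rho_0\in(0,1]$ such that $rf(\rho)<J(\rho)$ for all nonzero $\rho\in[-1,\rho_0]$, and such that either $\rho_0=1$ or $r\kappa<J(\rho_0)$.

In the first case of (2), $\chi(\rho)\le\rho^2\chi(1)$ gives $f(\rho)\le\Gamma\rho^2/b$. So $\rho_0=1$ works.

In the second case, take $\rho_0=1-6/k$. Since $r\Gamma\le2\ln2$ and $k$ is large, $rf\le\frac32p\chi$.

- For $0<|\rho|\le\frac12$, we have $rf(\rho)\le6\rho^2(3/4)^k<\rho^2/2$.
- For $\rho\le-\frac12$, we have $rf(\rho)\le\frac32kp<\frac18\le J(\rho)$.
- For $\frac12\le\rho\le\rho_0$, we have $rf(\rho)\le\frac32e^{-3}<\frac18\le J(\rho)$.

Finally, $J(\rho_0)\ge\ln2-3(\ln k)/k>r\kappa$, because $\kappa\le(1+O(kp))\mathcal I$. This proves the claim. Fix $\gamma>0$, with $r\kappa+\gamma<J(\rho_0)$ if $\rho_0<1$.

*Step 3: overlaps vanish.* For a truth assignment $\omega$, let $W(\omega)$ be the product of its $m$ weights. Let $W'(\omega)=W(\omega)$ if $W(\omega)\le e^{n(r\kappa+\gamma)}$, and $W'(\omega)=0$ otherwise. Let $Z$ and $Z'$ be the averages of $W$ and $W'$ over $\omega$.

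We have $EZ=1$. Under the law of the instance reweighted by $W(\omega)$, the variable $\ln W(\omega)$ is a sum of $m$ independent bounded terms, each with mean at most $\kappa$. Hoeffding's inequality gives $E(Z-Z')=e^{-\Omega(n)}$.

For a pair with overlap $\rho$,
$$E\,W'(\omega)W'(\omega')\le\min\bigl(e^{nrf(\rho)},\,e^{n(r\kappa+\gamma)}\bigr).$$
By Step 2, $EZ'^2\le n+1$. Also, for each $\varepsilon>0$, the part $Y_\varepsilon$ of $Z'^2$ that comes from pairs with $|\rho|\ge\varepsilon$ has mean $e^{-\Omega(n)}$. The Paley–Zygmund inequality gives $\Pr(Z\ge1/3)=\Omega(1/n)$. By (F1), $\ln Z\ge-2n^{2/3}$ whp.

Let $P_m$ be the distribution proportional to $W$. Two independent samples from $P_m$ have $|\rho|\ge\varepsilon$ with probability at most
$$Y_\varepsilon/Z^2+2(Z-Z')/Z ,$$
which tends to zero in probability. The same argument applies to $P_{m-1}$, built from the first $m-1$ assessments.

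*Step 4: the probability of one clause.* Write $\langle\cdot\rangle$ for averages over independent samples from $P_{m-1}$, and let $z$, $t$, $\psi$ refer to the last assessment. That assessment is independent of $P_{m-1}$, so for $S\neq\emptyset$,
$$E\langle z_S\rangle^2=E\langle\rho^{|S|}\rangle\to0 .$$
Hence $P_{m-1}(\neg C_m)\to p$ and $\langle\psi\rangle\to1$ in probability. Now
$$P_m(\neg C_m)=t\,P_{m-1}(\neg C_m)/\langle\psi\rangle,\qquad tp\le V_m+t_0 .$$
By symmetry among the assessments,
$$ED\le m\,E\bigl(P_m(\neg C_m)-V_m\bigr)_+\le m\,(t_0+o(1)).$$
As $t_0$ is arbitrary, $ED=o(n)$. □

**Proof of Theorem 8.** (a) Put $y_i=\ln\frac{p(1-V_i)}{V_i(1-p)}$ if $V_i<p$, and $y_i=0$ otherwise. If there is a model, then averaging over it shows that some truth assignment $\omega$ has
$$\sum_iy_i\bigl(V_i-\mathbf 1[\omega\not\models C_i]\bigr)\ge0 .$$
Fix $\omega$ and condition on the tolerances. The exponential of this sum has mean $\exp\bigl(-\sum_i\mathrm{KL}(\min(V_i,p)\|p)\bigr)$. By the law of large numbers, whp this is $e^{-m(\mathcal I+o(1))}=o(2^{-n})$. Markov's inequality and a union bound over $\omega$ give the result.

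(b) When $V$ is replaced by $V/\lambda$, both $\mathcal I$ and $\Gamma$ vary continuously with $\lambda$. So (2) still holds for some $\lambda>1$. Apply Lemmas 7 and 6 to the tolerances $V_i/\lambda$. The resulting $\lambda$-models are models of the original instance. □

**Proof of Theorem 9.** For uniform $V$, integration gives
$$\mathcal I=\tfrac12\bigl(-\ln(1-p)-p\bigr)=\tfrac14p^2+O(p^3),\qquad\Gamma=\tfrac13p^2 .$$
Put $R=2(\ln2)/\mathcal I$. Let $m_n$ be the largest $m\le Rn$ for which $ED\le n^{2/3}$, and set $r_k(n)=m_n/n$. Theorem 8(b) and (F1) show that $m_n=\Omega(n)$.

Lemma 6 applies with $m=m_n$ and any $\lambda>1$. Together with (F3), this gives (b).

By (b) and Theorem 8(a), $m_n+1\le Rn$ for large $n$. So $ED>n^{2/3}$ when $m=m_n+1$, and (F1) gives $D>0$ whp. This proves (a).

The bounds on the limit points follow by comparing (a) and (b) with Theorem 8. □

**Proof of Lemma 12.** We use three known facts.

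- A distribution that is Markov to $\mathcal G$ satisfies every independence given by separation in the moral graph, even when it has zeros [14].
- Any $M$ real polynomials of degree at most $d$ in $j$ variables take at most $(50dM)^j$ patterns of signs in $\{-,0,+\}$ ([21]; see [15, Theorem 6.2.1]).
- The *Hellinger distance*, the Euclidean distance between the square roots of two probability vectors, dominates total variation and does not increase under a Markov kernel. Its square is jointly convex, and is subadditive over products.

*Step 1: cutting the graph.* Let $w+1\le K\le n$. We claim that the propositions split into $O(n/K)$ *separators* and $O(n/K)$ *pieces* of size at most $K$, such that the neighbors of each piece $B$ in the moral graph form a set $\partial B$ of at most $3(w+1)$ separators.

Take a tree decomposition of width at most $w$, with $O(n)$ nodes and maximum degree three. Delete $O(n/K)$ tree edges so that each remaining subtree has at most $K/(w+1)$ nodes. The smallest subtree containing the deleted edges has $O(n/K)$ branching nodes; delete the edges at these nodes too. Each remaining subtree now touches at most three deleted edges. The separators are the propositions shared by the two bags of a deleted edge. The other propositions of each subtree form a piece. This proves the claim.

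Apply it with $K=n/k^3$ to get *large pieces* and a set $S$ of $O(k^3)$ separators. Let $P$ be Markov to $\mathcal G$. Given a value $s$ of $S$, the large pieces are independent, and the law of each depends on $O(1)$ coordinates of $s$.

Call a clause *spread* if its propositions lie in $k$ different large pieces. A random clause is spread with probability at least $1-1/k$. For a literal $\ell$, put $q_\ell(s)=P(\neg\ell\mid s)$. A spread clause has
$$P(\neg C)=Q(C):=\sum_sP(s)\prod_{\ell\in C}q_\ell(s).$$
On clauses that are not spread, we set $Q$, $Q^-$ and $\widetilde Q$ to zero. Conditional probabilities given null events may be chosen arbitrarily in what follows.

*Step 2: the function $Q^-$.* Round $P(s)$ down to a multiple $a(s)$ of $k^{-2}2^{-|S|}$, and round each $q_\ell(s)$ down to a multiple of $k^{-2}$. Define $Q^-$ by the formula for $Q$ with these values. Then (i) holds. Averaging over the signs of the clause gives $(1-1/k)p\le EQ\le p$ and
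$$EQ^-\ge(1-k^{-2})(1-2k^{-2})^k\,EQ\ge(1-3/k)\,EQ .$$

The set $S$, the boundaries of the large pieces and the numbers $a(s)$ can be chosen in $e^{o(n)}$ ways. To specify $Q^-$ it remains to give, for each proposition, its large piece and $O(1)$ rounded numbers. So there are $\exp(O(n\ln k))$ possibilities over all graphs.

*Step 3: a coarser approximation.* Put $\delta=1/(\sqrt k\ln k)$. We approximate all the laws $P(X_v\mid s)$ with $P(s)>0$ within Hellinger distance $\delta$. Apply Step 1 again, now with $K=\lceil\ln k\rceil$, to get *small pieces*. If $X_v$ lies in a small piece $B$ disjoint from $S$, then
$$P(X_v\mid s)=\sum_yP(X_v\mid\partial B=y)\,P(\partial B=y\mid s). \tag{5}$$
It suffices to approximate both factors within $\delta/2$.

The second factor depends on $O(1)$ coordinates of $s$, so it is a table of $O(1)$ numbers. It can be approximated from a list of size $\delta^{-O(1)}$. The same holds for $P(X_v\mid s)$ itself for each of the $O(n/K)$ propositions not covered by (5). Together these choices number $\delta^{-O(n/K)}=e^{O(n)}$.

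For the first factor, note that if a node or one of its parents lies in $B$, then the node and all its parents lie in $B\cup\partial B$. Let $N_B$ be the number of parameters of the nodes in $B\cup\partial B$, so that $\sum_BN_B\le N(\mathcal G)+O(n/K)$. Each of the $O(K)$ numbers $P(X_v\mid\partial B=y)$ is a ratio of polynomials of degree $O(K)$ in these parameters.

Divide $[0,1]$ into $O(1/\delta)$ intervals of Hellinger diameter at most $\delta/2$. The intervals that contain the ratios are determined by the signs of $O(K/\delta)$ polynomials of degree $O(K)$. So there are at most $(O(K^2/\delta))^{N_B}$ possibilities for $B$. The logarithm of the total number of approximations is at most
$$\bigl(N(\mathcal G)+O(n/K)\bigr)\bigl(\ln(1/\delta)+O(\ln K)\bigr)+O(n)=\tfrac12N(\mathcal G)\ln k+O(n\ln\ln k).$$

*Step 4: the function $\widetilde Q$.* With the approximate probabilities $\widetilde q_\ell(s)$ from Step 3, put $\widetilde Q(C)=\sum_sa(s)\prod_{\ell\in C}\widetilde q_\ell(s)$ for spread clauses. This gives (iii) and the bounds on $E\widetilde Q$.

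For any $k$ propositions, the product laws given by $q$ and by $\widetilde q$ are within total variation $\sqrt k\,\delta$. Averaging over signs, $E(\widetilde Q-Q)_+\le p/\ln k$. Since $E(Q-Q^-)\le3p/k$, property (ii) follows. □

**Proof of Lemma 13.** Put $L=2^w$, $\Lambda=\ln k$ and $V_0=(2\tau)^{k/4}$. By (F2) we may use independent literals.

*Step 1: an alphabet.* Let $s$ be the largest even integer not exceeding $\sqrt k/\Lambda^3$. Let $\Sigma_0$ consist of the $s$ numbers $\tau(1+2i/s)$ and $1-\tau(1+2i/s)$, for $0\le i<s/2$. Put $\Sigma=\Sigma_0^L$, so that $|\Sigma|=k^{O(1)}$.

A labeling $\sigma\in\Sigma^n$ specifies, for each proposition, its probability of being false in each of $L$ product distributions. A negated proposition receives the complementary label. A clause thus receives labels $z=(z_1,\dots,z_k)\in\Sigma^k$. If its propositions are distinct, it fails under the average distribution with probability
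$$Q(z)=\frac1L\sum_{a=1}^LQ_a(z),\qquad Q_a(z)=\prod_{j=1}^kz_j(a).$$

After discarding fewer than $|\Sigma|$ propositions and $o(n)$ clauses, we may assume that $|\Sigma|$ divides $n$ and that $m\le rn$. Call $\sigma$ *balanced* if it uses all labels equally often. For balanced $\sigma$ and a random clause, $z$ is uniform.

*Step 2: weights.* For $V\ge V_0$, let $B=\{z:Q(z)>V\}$, and let $\beta_V$ be its uniform measure. On $B$, some product $Q_a$ has fewer than $k/4$ factors below $2\tau$. Hence
$$\beta_V\le Le^{-k/8},\qquad\int_{V_0}^1\beta_V\,dV\le EQ=p .$$

Let $\Pi$ be the orthogonal projection, under the uniform measure, onto functions of the form $\sum_jf_j(z_j)$. Its kernel $1+\sum_j(|\Sigma|\,\mathbf 1[z_j=z_j']-1)$ is at most $d=k|\Sigma|$ in absolute value. So the map $\phi\mapsto1+\Pi(\mathbf 1_B\phi)$ is a contraction in the supremum norm, with ratio $d\beta_V\le1/4$. Its fixed point satisfies $\Pi\phi=\phi$ and $\|\phi-1\|_\infty\le2d\beta_V$.

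Put $\psi_V=(1-\mathbf 1_B)\phi$ and $g_V=1-\psi_V$. Then $\psi_V\ge0$, $\psi_V$ vanishes on $B$, and
$$\Pi g_V=0,\qquad|g_V|\le\mathbf 1_B+2d\beta_V. \tag{6}$$
For $V<V_0$, put $\psi_V=1$ and $g_V=0$.

*Step 3: correlations.* Let $\pi$ be a law of pairs $(x,x')\in\Sigma^2$ with uniform marginals. Let $I(\pi)$ be its relative entropy with respect to the uniform law $\pi_0$. With the pairs $(z_j,z_j')$ drawn independently from $\pi$, define
$$F(\pi)=\int_0^1E\,g_V(z)g_V(z')\,dV,\qquad G(\pi)=\int_0^1E\,|g_V(z)g_V(z')|\,dV .$$
We claim that
$$rF(\pi)\le I(\pi). \tag{7}$$

By (6),
$$G(\pi)\le E\min\bigl(Q(z),Q(z')\bigr)+8d^2Le^{-k/8}p .$$
The minimum is at most $L^{-1}\sum_{a,a'}\sqrt{Q_a(z)Q_{a'}(z')}$. Distinct elements of $\Sigma_0$ have square roots at least $\tau/s$ apart, and $k\tau^2/s^2\ge\Lambda^4$. Therefore
$$E\sqrt{Q_a(z)Q_{a'}(z')}=p\Bigl(1-E_\pi\bigl(\sqrt{x(a)}-\sqrt{x'(a')}\,\bigr)^2\Bigr)^k\le p\,\exp\bigl(-\Lambda^4\,\pi\{x(a)\ne x'(a')\}\bigr).$$
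Call $(a,a')$ *locked* if $\pi\{x(a)\ne x'(a')\}<1/\Lambda$. If there are $h$ locked pairs, then
$$G(\pi)\le hp/L+p\zeta,\qquad\zeta=Le^{-\Lambda^3}+8d^2Le^{-k/8}. \tag{8}$$
Here $rp/L=(1-\varepsilon)\Lambda/2$, and $rp\zeta$ decreases faster than any power of $1/k$.

Put $M=|\Sigma|^2$ and $\Delta=\max|\pi-\pi_0|$. Pinsker's inequality gives $I(\pi)\ge\Delta^2/2$. There are three cases.

*Case $h\ge1$.* Different coordinates of a uniform label agree with probability only $1/s$, so the locked pairs form a matching. The coordinates of $x$ are independent, so Fano's inequality gives
$$I(\pi)\ge h\bigl(\ln s-\ln2-(\ln s)/\Lambda\bigr)=h\bigl(\Lambda/2-O(\ln\Lambda)\bigr).$$
With (8), this gives (7).

*Case $h=0$ and $\Delta\ge1/(2M)$.* Then $rF(\pi)\le rp\zeta\le1/(8M^2)\le I(\pi)$.

*Case $\Delta<1/(2M)$.* For $0\le t\le1$, put $\pi_t=\pi_0+t(\pi-\pi_0)$. Then $\pi_0/2\le\pi_t\le3\pi_0/2$. So $\pi_t$ has no locked pair, and $|\pi-\pi_0|\le2M\Delta\,\pi_t$ pointwise. Since $\Pi g_V=0$, the polynomial $F(\pi_t)$ and its first derivative vanish at $t=0$. Differentiating the $k$-fold product measure twice gives
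$$\Bigl|\frac{d^2}{dt^2}F(\pi_t)\Bigr|\le k^2(2M\Delta)^2\,G(\pi_t)\le4k^2M^2\Delta^2p\zeta .$$
Hence $rF(\pi)\le2k^2M^2\,rp\zeta\,\Delta^2\le\Delta^2/2$. This completes the proof of (7).

*Step 4: the second moment.* Let $Z$ be the average, over balanced labelings, of the product of the $m$ weights $\psi_{V_i}$. Then $EZ=1$.

Two balanced labelings have an empirical joint law $\pi$, and there are polynomially many such laws. The fraction of pairs with law $\pi$ is at most $e^{-nI(\pi)}$ times a polynomial in $n$. The two labels of a random literal have law $\bar\pi$, the average of $\pi$ and its image under complementation. By convexity, $I(\bar\pi)\le I(\pi)$. By (7), the expected weight of the pair is
$$(1+F(\bar\pi))^m\le e^{nI(\pi)}.$$
So $EZ^2$ is at most polynomial in $n$, and $\Pr(Z>0)\ge1/EZ^2$.

Consider the minimum, over labelings, of the number of assessments with $V_0\le V_i<Q$. It is zero when $Z>0$, and it changes by at most one when an assessment is replaced. By (F1), whp it is at most $n^{2/3}$. □

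**Proof of Theorem 14.** (a) Put $\mu=pm$ and $N=N(\mathcal G_n)$, so that $\mu\ge(1+\varepsilon)\frac12N\ln k$ and $N\geq n$. Choose $\gamma\in(0,1/4)$ such that
$$(1+\varepsilon)\bigl(1-2\gamma\ln\tfrac{e}{2\gamma}\bigr)>1+\varepsilon/2 .$$
Take the family given by Lemma 12.

For a fixed $\widetilde Q$, the number of $i$ with $V_i<\widetilde Q(C_i)$ is binomial, with mean between $(1-4/k)\mu$ and $\mu$. By the Chernoff bound, it is at most $2\gamma\mu$ with probability at most
$$\exp\Bigl(-\mu\bigl(1-4/k-2\gamma\ln\tfrac e{2\gamma}\bigr)\Bigr).$$
For large $k$, property (iii) and a union bound show that whp this number exceeds $2\gamma\mu$ for every $\widetilde Q$.

For a fixed pair, the number of $i$ with $Q^-(C_i)\le V_i<\widetilde Q(C_i)$ is binomial with mean at most $2\mu/\ln k$. It reaches $\gamma\mu$ with probability at most
$$\bigl(2e/(\gamma\ln k)\bigr)^{\gamma\mu}=\exp\bigl(-\Omega(n\ln k\,\ln\ln k)\bigr).$$
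There are $\exp(O(n\ln k))$ pairs, so for large $k$ whp this happens for none of them.

A model that is Markov to $\mathcal G_n$ would give a pair with $Q^-(C_i)\le V_i$ for all $i$. The two numbers just considered would then be equal, a contradiction.

(b) Apply Lemma 13 with $\varepsilon/2$, and keep the resulting $r$, $\tau$ and $V_0=(2\tau)^{k/4}$. We repair the $2^w$ product distributions.

Let $T_0$ consist of the clauses whose assessments are violated and the clauses that contain a hub. Whp $|T_0|\le2rV_0n$. For $j=1,2$, let $T_j\supseteq T_{j-1}$ consist of the clauses that share a proposition with a clause of $T_{j-1}$.

By Chebyshev's inequality, whp the squared numbers of occurrences of the propositions sum to at most $4k^2r^2n$. Cauchy–Schwarz then gives $|T_j|\le2kr\sqrt{kn|T_{j-1}|}$. Since $r=e^{O(k)}$, while $V_0$ decreases faster than any exponential in $k$, for large $k$ we get
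$$|T_2|\le e^{O(k)}V_0^{1/4}n\le n/(20k^4r).$$

Whp every set of $t\le n/(20k^4r)$ clauses contains at least $(k-2)t$ propositions. Indeed, a failure requires $2t$ of the $kt$ positions to repeat an earlier proposition, which has total probability at most
$$\sum_t\binom{\lfloor rn\rfloor}{t}\binom{kt}{2t}\Bigl(\frac{kt}n\Bigr)^{2t}\le\sum_t\Bigl(\frac{e^3k^4r\,t}{4n}\Bigr)^t=o(1).$$
By Hall's theorem, each clause of $T_2$ can be given $k-2$ of its propositions as *private* ones, with no proposition private to two clauses.

The *level* of a clause in $T_2$ is the least $j$ such that it belongs to $T_j$. Put $a_j=(4/(\tau k))^j$. For each clause of level $j$, multiply by $1-a_j$ the probability that each of its private literals is false, in all the product distributions. The probability that the opposite literal is false was at least $\tau$, so it grows by a factor of at most $e^{a_j/\tau}$. The effects are as follows.

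- A clause of level $0$ now has a surely true literal that is not on a hub, since $a_0=1$ and $k-2>w$.
- A clause of level $j\ge1$ has two non-private propositions, and only clauses of level at least $j-1$ alter them. Its probability of failure is multiplied by at most $\exp\bigl(-(k-2)a_j+2a_{j-1}/\tau\bigr)\le1$.
- A clause outside $T_2$ is affected only by clauses of level $2$. Its probability of failure is multiplied by at most $\lambda=\exp(ka_2/\tau)=\exp\bigl(16(\ln k)^3/k\bigr)$.

Let the hubs be independent fair coins, and let their value select which of the $2^w$ repaired distributions governs the other propositions. The result is Markov to $\mathcal H_{n,w}$, and it is a $\lambda$-model of $\mathcal A_k(n,\lfloor rn\rfloor)$. For large $k$ we have $(1-\varepsilon/2)/\lambda^2>1-\varepsilon$, so (F3) gives the claim.

(c) For a fixed $Q^-$ from Lemma 12, the probability that $Q^-(C_i)\le V_i$ for all $i$ is $(1-EQ^-)^m\le e^{-pm/2}$. Over all graphs there are $\exp(O(n\ln k))$ such functions. A union bound gives the claim when $c_w$ is large enough. □
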